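# Subtraction-Free Möbius Transforms of Almost Null Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let a mass distribution on an $n$-element frame be carried by $N=\lfloor2^{\sigma n}\rfloor$ known sets, where $0<\sigma<1$ is fixed, and let its belief function be required on $N$ known sets. We study algorithms made of additions and multiplications by nonnegative constants. We prove that the worst-case number of additions needed for a relative error $\varepsilon<1$, with $\log(1/\varepsilon)=o(n)$, is $2^{(2p+o(1))n}$, where $H(p)-\frac12H(2p)=\sigma$ and $H$ is the binary entropy. The same exponent holds for the exact transform with maxima in place of sums. For exact sums we determine the order of the saving, but not its constant: the cost is $N^{2-\Theta(\sigma)}$. As an application, we obtain the same bounds for the degree of conflict in Dempster's rule. We also show that a subtraction-free computation of this rule can need almost $N^2$ operations when the result has hardly more than $N$ focal sets.

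## 0. Introduction and motivations

Let $\Omega$ be a set of $n$ elements. A mass distribution $m$ on the nonempty subsets of $\Omega$ has the belief function [Shafer 76]

$$\mathrm{bel}_m(A)=\sum_{X\subseteq A}m(X).$$

Kennes and Smets compute all its values with about $n2^{n-1}$ additions, by a scheme which goes back to [Yates 37]. They prove that no algorithm using only additions does better [Kennes, Smets 90], [Kennes 92]. Their paper ends by leaving aside the case which they consider the most frequent in practice, that of *almost null* distributions.

This paper treats that case. There are $N$ focal sets, and $N$ values of the belief function are wanted. The sets are known when the algorithm is designed, and the masses are its input. The obvious algorithm costs up to $N^2$ additions, and the fast transform about $n2^n$. We ask for the true worst-case cost without subtraction.

For $N=\lfloor2^{\sigma n}\rfloor$, and for approximation with a small relative error, the answer is $N^{\chi(\sigma)+o(1)}$, where

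$$\chi(\sigma)=\frac{2p}{\sigma},\qquad H(p)-\tfrac12H(2p)=\sigma,\qquad 0<p<\tfrac12 .$$

The lower bound holds for algorithms of any length, as soon as they return zero in the right places. The upper bound holds for all families of sets. For small $\sigma$ we have $\chi(\sigma)=2-\sigma\log_2e+O(\sigma^2)$. For exact sums the exponent lies between $\chi(\sigma)$ and $2-\sigma/800$.

Earlier sparse transforms work on a family generated by the given sets, such as their closure under union [Björklund et al. 08, 16], [Chaveroche et al. 21]. That family may be far larger than $N^2$. The closest general bounds come from the *orthogonal vectors* problem, which asks whether two families contain a disjoint pair. It is solved in time about $N(2/\sqrt3)^n$ by covering the disjoint pairs with separating sets [Nederlof, Węgrzycki 21], [Alman, Li 25]. The corresponding circuits of depth two are studied in [Jukna, Sergeev 13], [Chistikov et al. 17] and [Ye 26]. It turns out that this bound is optimal at the single value $\sigma=0.459\ldots$, and we improve it at every other value.

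For small $\sigma$, the best combinatorial algorithm known to us saves an amount of order $\sigma/\log(1/\sigma)$ in the exponent [Chan 17]. The polynomial method saves an amount of order $1/\log(1/\sigma)$, but relies on cancellation [Abboud et al. 15], [Chan, Williams 16]. Our results give the order $\sigma$ and show that subtraction-free algorithms in the above sense can go no further.

Several tools are borrowed. Steering a recursion so that its two sides remain of comparable size is the *rebalancing* idea of [Alman, Guan, Padaki 23]. The lower bound uses the rectangle argument of [Mehlhorn 79] and [Pippenger 80]. The exact algorithm combines the communication protocols of [Babai et al. 86] and [Håstad, Wigderson 07]; related uses of them appear in [Bottesch et al. 15] and [Andoni et al. 25]. The main new ingredients are a decomposition adapted to the given families and an entropy inequality, which shows that two random families of equal-sized sets form the worst case.

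The first section fixes the model. The second constructs the fast transform. The third counts its operations and gives the exact algorithm. The fourth proves optimality, and the fifth applies the results to Dempster's rule.

## 1. Möbius transforms between two families

### 1.1 Graphs and M-algorithms

For families $\mathcal F,\mathcal G$ of subsets of $\Omega$, put

$$D(\mathcal F,\mathcal G)=\{(X,Y)\in\mathcal F\times\mathcal G\mid X\cap Y=\emptyset\}.$$

The Möbius transform of this graph sends $m$ to the function $Y\mapsto\sum_{X\cap Y=\emptyset}m(X)$. If $\mathcal F$ consists of the focal sets and $\mathcal G$ of the complements of the required sets, this is the belief function. Complementing the focal sets instead gives the commonality function. A *rectangle* of a graph is a cartesian product contained in it.

**Definition 1.** An *M-algorithm* is a sequence $S_0\to S_1\to\dots\to S_k$ of weighted graphs. In this paper **all weights are nonnegative**, and an *arrow* is a pair of positive weight. The *total weight* from $X\in S_0$ to $Y\in S_k$ is the sum, over the paths from $X$ to $Y$, of the products of their weights. The *cost* is the number of additions: a vertex entered by $d\ge1$ arrows contributes $d-1$.

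Any acyclic network can be put in this form by inserting identity arrows, which cost nothing. Our upper bounds will count all the arrows, hence also the multiplications.

**Definition 2.** An M-algorithm from $\mathcal F$ to $\mathcal G$ *covers* $D(\mathcal F,\mathcal G)$ if its total weight is positive exactly on the disjoint pairs. It *$\varepsilon$-computes* the graph if, moreover, these positive weights lie in $[1-\varepsilon,1+\varepsilon]$. It *computes* the graph if they all equal 1.

An algorithm which $\varepsilon$-computes the graph returns every value with relative error at most $\varepsilon$, for all nonnegative masses. A covering algorithm returns $\max_{X\cap Y=\emptyset}m(X)$ exactly, once its weights are dropped and its additions are read as maxima.

For each of the three requirements, take the least cost of an algorithm and maximize it over all $\mathcal F,\mathcal G$ with at most $N$ members each. For $0<\varepsilon<1$ this gives three numbers

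$$C_\vee(n,N)\le C_\varepsilon(n,N)\le C(n,N).$$

### 1.2 The exponent

We write $\log$ for the logarithm to base 2. Put $\ell(x)=x\log x$ and $H(p)=-\ell(p)-\ell(1-p)$. For $p,q\ge0$ with $p+q\le1$, put

$$I(p,q)=\ell(1-p-q)-\ell(1-p)-\ell(1-q).$$

Two random sets of densities $p$ and $q$ are disjoint with probability $2^{-(I(p,q)+o(1))n}$. The function $I$ is symmetric, and

$$\frac{\partial I}{\partial p}=\log\frac{1-p}{1-p-q},\qquad I(p,1-\theta)=H(p)-\theta H(p/\theta).\tag{1}$$

Let $s(p)=I(p,\frac12)=H(p)-\frac12H(2p)$. This function is strictly convex and increases from $s(0)=0$ to $s(\frac12)=1$, with $s'>1$ on $(0,\frac12)$. Direct substitution gives

$$2s(p)-I(p,p)=2p.\tag{2}$$

For $0<\gamma<2$, define $\rho=\rho(\gamma)$ by

$$\log\rho=\max_{0\le p\le1/2}\big(2p-\gamma s(p)\big).\tag{3}$$

The choices $p=0$ and $p=\frac12$ show that $\rho\ge1$ and $\rho\ge2^{1-\gamma}$. Explicitly, $\rho=2^{2-\gamma}(2^{2/\gamma}-1)^{-\gamma/2}$.

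## 2. A fast transform for almost null distributions

### 2.1 An entropy inequality

**Lemma 1.** Let $p,q>0$ and $p+q<1$. There are $\theta\in(p,1-q)$ and $p^*\in(0,\frac12)$ such that

$$I(p,1-\theta)=I(\theta,q)=s(p^*)\qquad\text{and}\qquad I(p,q)\ge I(p^*,p^*).$$

*Proof.* As $\theta$ runs from $p$ to $1-q$, the number $I(p,1-\theta)$ decreases from $H(p)$ to $I(p,q)$, while $I(\theta,q)$ increases from $I(p,q)$ to $H(q)$. So they take a common value $r$ at an interior point $\theta$, and $0<r<H(\theta)$. By symmetry assume $\theta\le\frac12$.

For $\vartheta\in[\theta,1-\theta]$ we have $H(\vartheta)>r$. Hence there is a unique $P(\vartheta)\in(0,\vartheta)$ with $I(P(\vartheta),1-\vartheta)=r$, and $P$ is smooth. We have $p=P(\theta)$ and $q=P(1-\theta)$. Put $p^*=P(\frac12)$. It is enough to show that

$$W(\vartheta)=I\big(P(\vartheta),P(1-\vartheta)\big)$$

has a negative derivative for $\theta\le\vartheta<\frac12$.

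Fix such a $\vartheta$, and from now on write $p,q$ for $P(\vartheta),P(1-\vartheta)$. Put

$$u=1-p-q,\qquad A=p/u,\qquad B=q/u,\qquad t=(\vartheta-p)/u\in(0,1).$$

By (1) and implicit differentiation,

$$P'(\vartheta)=\frac{\ln(1+A/t)}{\ln\frac{1+B}{t}},\qquad P'(1-\vartheta)=\frac{\ln(1+B/(1-t))}{\ln\frac{1+A}{1-t}},$$

$$W'(\vartheta)=\log(1+B)\,P'(\vartheta)-\log(1+A)\,P'(1-\vartheta).$$

Therefore $W'(\vartheta)$ has the sign of $f(A,t)-f(B,1-t)$, where

$$f(A,t)=\frac{\ln(1+A/t)\,\ln\frac{1+A}{1-t}}{\ln(1+A)}.$$

The next three facts give $f(A,t)<f(A,1-t)<f(B,1-t)$, and so finish the proof.

(a) *We have $t<\frac12$ and $A<B$.* Let $g(A,t)=\ell(t)+\ell(1+A)-\ell(A+t)$. This function is strictly increasing in $A$ and strictly decreasing in $t$. The equation $I(p,1-\vartheta)=I(\vartheta,q)$ reads $g(A,t)=g(B,1-t)$. If $t\ge\frac12$, it forces $A\ge B$, whence $\vartheta=u(A+t)\ge u(B+1-t)=1-\vartheta$, a contradiction. So $t<\frac12$, and the same equation gives $A<B$.

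(b) *If $t<\frac12$, then $f(A,t)<f(A,1-t)$.* Put $w=t/(1+A)$, $w'=(1-t)/(1+A)$ and $M(w)=\ln w\,\ln(1-w)$. Then

$$f(A,t)\ln(1+A)=\ln w\ln w'-M(w'),$$
$$f(A,1-t)\ln(1+A)=\ln w\ln w'-M(w).$$

The function $M$ is symmetric about $\frac12$. Its derivative has the sign of $\ell(1-w)-\ell(w)$, which is strictly concave on $[0,\frac12]$ and vanishes at both ends. So $M$ increases on $(0,\frac12)$. Since $w<w'<1-w$, we get $M(w')>M(w)$.

(c) *If $\frac12\le v<1$, then $f(A,v)$ is strictly increasing in $A$.* Put $\lambda=\ln(1+A)$, $y=-\ln(1-v)$ and $\Psi(v)=(A+v)\ln(1+A/v)$. Then

$$\frac{\partial\ln f}{\partial A}=\frac1{\Psi(v)}-\frac1{\Psi(1)+(1+A)\lambda^2/y}.$$

For $\frac12\le z\le1$ we have

$$-\Psi'(z)=\frac Az-\ln\Big(1+\frac Az\Big)\le2A-\ln(1+2A)\le4(A-\lambda)\le2(1+A)\lambda^2.$$

The last step is $e^\lambda-1-\lambda\le e^\lambda\lambda^2/2$. Hence $\Psi(v)-\Psi(1)\le2(1-v)(1+A)\lambda^2$. As $2(1-v)y\le2/e<1$, the derivative is positive. ∎

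### 2.2 Decomposing the graph of one element

On a single element, the disjointness matrix splits for every $t\in[0,1]$ as

$$\begin{pmatrix}1&1\\1&0\end{pmatrix}=\begin{pmatrix}t\\1\end{pmatrix}\begin{pmatrix}1&0\end{pmatrix}+\begin{pmatrix}1\\0\end{pmatrix}\begin{pmatrix}1-t&1\end{pmatrix}.\tag{4}$$

We shall choose $t$ according to the data. Below, $\|\cdot\|_r$ is the usual $r$-norm.

**Lemma 2.** Let $a,a'\in(0,1)$ with $a+a'=\gamma$, and let $x_0,x_1,y_0,y_1\ge0$. For some $t\in[0,1]$,

$$y_0\|(tx_0,x_1)\|_{1/a}+x_0\|((1-t)y_0,y_1)\|_{1/a'}\le\rho\,\|(x_0,x_1)\|_{1/a}\,\|(y_0,y_1)\|_{1/a'}.$$

*Proof.* By continuity and homogeneity we may take $x_0=y_0=1$, $x_1=\xi>0$ and $y_1=\xi'>0$. The left side has a negative derivative at $t=0$ and a positive one at $t=1$. Let $V$ be its minimum, reached at an interior point $t$.

At that point the gradients of the two norms have the same first coordinate. Write them as $(z_0,z_1)$ and $(z_0,z_2)$. Their entries are positive, and each has dual norm 1:

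$$z_0^{1/(1-a)}+z_1^{1/(1-a)}=1,\qquad z_0^{1/(1-a')}+z_2^{1/(1-a')}=1.$$

Euler's identity gives $V=z_0+z_1\xi+z_2\xi'$. Put $(u,p,q)=(z_0,z_1\xi,z_2\xi')/V$. This distribution has entropy $H(p)+H(q)-I(p,q)$, so

$$\log V=H(p)+H(q)-I(p,q)+u\log z_0+p\log(z_1\xi)+q\log(z_2\xi').$$

Take $\theta$ and $p^*$ from Lemma 1. Gibbs' inequality, $H(x)+(1-x)\log w_0+x\log w_1\le\log(w_0+w_1)$, yields

$$aH(p)+p\log\xi\le\log\|(1,\xi)\|_{1/a},\qquad a'H(q)+q\log\xi'\le\log\|(1,\xi')\|_{1/a'},$$

$$(\theta-p)\log z_0+p\log z_1\le-(1-a)\,\theta H(p/\theta),$$

$$(1-\theta-q)\log z_0+q\log z_2\le-(1-a')(1-\theta)H\big(q/(1-\theta)\big).$$

Adding these four inequalities and using (1), we obtain

$$\log\frac{V}{\|(1,\xi)\|_{1/a}\|(1,\xi')\|_{1/a'}}\le(1-a)I(p,1-\theta)+(1-a')I(\theta,q)-I(p,q).$$

By Lemma 1 and (2), the right side is at most $(2-\gamma)s(p^*)-I(p^*,p^*)=2p^*-\gamma s(p^*)$. This is at most $\log\rho$. ∎

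### 2.3 Decomposing the graph of a block

**Lemma 3.** Let $a,a'$ be as in Lemma 2, let $0<\eta<1$, and let $\Gamma$ be a set of at most $b$ elements. Let $\alpha,\beta$ be probability distributions on the subsets of $\Gamma$, with all values at least $2^{-b-1}$. There is a list of nonempty rectangles $R=P_R\times Q_R$ of disjoint pairs of subsets of $\Gamma$, with weights $w_R>0$, such that:

1. for each disjoint pair, the weights of the rectangles containing it have a sum in $[1-\eta,1+\eta]$;
2. $\sum_R\alpha(P_R)^a\beta(Q_R)^{a'}\le24(b+2)^3\eta^{-2}\rho^{|\Gamma|}$.

*Proof.* For nonnegative functions $u,v$ on the subsets of $\Gamma$, put

$$\|u\|=\Big(\sum_X\alpha(X)u(X)^{1/a}\Big)^{a},\qquad\|v\|'=\Big(\sum_Y\beta(Y)v(Y)^{1/a'}\Big)^{a'}.$$

*An exact decomposition.* Start with the single term $u(X)v(Y)$ in which $u=v=1$, and treat the elements $i\in\Gamma$ in turn. Multiply each current term by the indicator of $i\notin X\cap Y$, and split the product into two terms by (4).

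For a term $uv$, let $x_0,x_1$ be the norms of the restrictions of $u$ to $\{i\notin X\}$ and $\{i\in X\}$. Define $y_0,y_1$ likewise from $v$. Choose $t$, separately for each term, by Lemma 2. The sum of the products $\|u\|\|v\|'$ then grows by a factor of at most $\rho$ for each element. In the end

$$[X\cap Y=\emptyset]=\sum_ku_k(X)v_k(Y),\qquad\sum_k\|u_k\|\|v_k\|'\le\rho^{|\Gamma|}.$$

*Passing to rectangles.* Write $u=\int_0^\infty[u>\tau]\,d\tau$, a finite positive combination of indicators. We have $\alpha(u>\tau)^a\le\min(1,\|u\|/\tau)$ and $\max u\le2^{b+1}\|u\|$. Hence

$$\int_0^\infty\alpha(u>\tau)^a\,d\tau\le(b+2)\|u\|.$$

The same holds for $v$. So $[X\cap Y=\emptyset]$ is a combination of at most $8^b$ indicators of nonempty rectangles, with coefficients $c_R>0$ satisfying

$$\sum_Rc_R\,\alpha(P_R)^a\beta(Q_R)^{a'}\le(b+2)^2\rho^{|\Gamma|}.$$

*Sampling.* Let $K=12(b+1)/\eta^2$. Keep each $R$ independently with probability $\pi_R=\min(1,Kc_R)$, and give it the weight $c_R/\pi_R$. The weight on a disjoint pair has mean 1, and its random summands take the values $0$ and $1/K$. By Chernoff's bound it deviates by more than $\eta$ with probability at most $2e^{-\eta^2K/3}$. There are at most $4^b$ pairs, so property 1 fails with probability below $\frac14$. By Markov's inequality, property 2 fails with probability at most $\frac12$. ∎

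### 2.4 The algorithm

Fix $\gamma\in(0,2)$, $\varepsilon\in(0,1)$, an integer $1\le b\le n$ and a number $\delta>0$. Cut $\Omega$ into $J=\lceil n/b\rceil$ blocks $\Gamma_1,\dots,\Gamma_J$ of at most $b$ elements. Put

$$\eta=\frac\varepsilon{2J},\qquad\kappa=\frac{\min(\gamma,2-\gamma)}2,\qquad\psi(z)=\frac\kappa\delta\ln(2\cosh\delta z).$$

Then $|\psi'|<\kappa$, $0\le\psi''\le\kappa\delta$ and $\psi(z)\ge\kappa|z|$.

We build a tree. A node at depth $j$ carries two nonempty families $\mathcal A,\mathcal B$ of subsets of $\Gamma_{j+1}\cup\dots\cup\Gamma_J$, and two real numbers $x\ge|\mathcal A|$ and $y\ge|\mathcal B|$. The root carries $(\mathcal F,\mathcal G,N,N)$. A node at depth $j<J$ is expanded as follows, with $\Gamma=\Gamma_{j+1}$.

1. Let $\alpha$ be the average of two distributions: the uniform one on the subsets of $\Gamma$, and that of $X\cap\Gamma$ for $X$ uniform in $\mathcal A$. Define $\beta$ likewise from $\mathcal B$.
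2. Apply Lemma 3 with $a=\frac\gamma2+\psi'(\ln\frac xy)$ and $a'=\gamma-a$. Both numbers lie in $(0,1)$.
3. For each rectangle $R$, form
$$\mathcal A_R=\{X-\Gamma\mid X\in\mathcal A,\ X\cap\Gamma\in P_R\},\qquad\mathcal B_R=\{Y-\Gamma\mid Y\in\mathcal B,\ Y\cap\Gamma\in Q_R\}.$$
If both are nonempty, create the child $\big(\mathcal A_R,\mathcal B_R,\,2x\alpha(P_R),\,2y\beta(Q_R)\big)$.

The M-algorithm descends the tree through the families $\mathcal A$ and comes back through the families $\mathcal B$. Its arrows are the following:

- from $X\in\mathcal A$ to $X-\Gamma\in\mathcal A_R$, with weight $w_R$, whenever $X\cap\Gamma\in P_R$;
- at each node of depth $J$, from $\emptyset\in\mathcal A$ to $\emptyset\in\mathcal B$, with weight 1;
- from $Y-\Gamma\in\mathcal B_R$ to $Y\in\mathcal B$, with weight 1, whenever $Y\cap\Gamma\in Q_R$.

By induction from the bottom of the tree and property 1 of Lemma 3, the total weight of a disjoint pair lies between $(1-\eta)^J\ge1-\varepsilon$ and $(1+\eta)^J\le1+\varepsilon$. No path joins an intersecting pair. So the algorithm $\varepsilon$-computes $D(\mathcal F,\mathcal G)$.

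## 3. Computational complexity

### 3.1 Cost of the fast transform

**Theorem 1.** Let $n\ge2$, $0<\gamma<2$ and $0<\varepsilon<1$, and put $L=\log(n/\varepsilon)$. If $|\mathcal F|,|\mathcal G|\le N$, then $D(\mathcal F,\mathcal G)$ is $\varepsilon$-computed by an M-algorithm with at most

$$N^\gamma\rho(\gamma)^n\,2^{O(n^{2/3}L^{1/3})}$$

arrows. The implied constant is absolute.

*Proof.* If $L>n$, the obvious algorithm suffices, since it has at most $4^n$ arrows. Otherwise we use Section 2.4, and give each node the potential

$$\varphi(x,y)=(xy)^{\gamma/2}\exp\psi\big(\ln\tfrac xy\big).$$

*Growth of the potential.* For a child put $\Delta=\ln(\alpha(P_R)/\beta(Q_R))$. Then $|\Delta|\le(b+1)\ln2$, and Taylor's formula gives

$$\psi(z+\Delta)\le\psi(z)+\psi'(z)\Delta+\delta b^2.$$

By the choice of $a$ and $a'$, the potential of the child is at most

$$4e^{\delta b^2}\,\varphi(x,y)\,\alpha(P_R)^a\beta(Q_R)^{a'}.$$

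Put $\Lambda=96(b+2)^3\eta^{-2}e^{\delta b^2}$ and $d_j=|\Gamma_1|+\dots+|\Gamma_j|$. The root has potential at most $2^{1/\delta}N^\gamma$. By Lemma 3, the potentials at depth $j$ have a sum of at most

$$\Lambda^j\rho^{d_j}2^{1/\delta}N^\gamma.\tag{5}$$

*Size of a node.* We claim that, at depth $j$,

$$\max(|\mathcal A|,|\mathcal B|)\le\varphi(x,y)\,\rho^{n-d_j}.\tag{6}$$

If $\gamma\ge1$, then $\psi(z)\ge\kappa|z|$ gives $\varphi\ge\max(x,y)\min(x,y)^{\gamma-1}$. This proves (6), because $x,y,\rho\ge1$. If $\gamma<1$, it gives $\varphi\ge\max(x,y)^\gamma$. Since also $|\mathcal A|\le2^{n-d_j}$, we get

$$|\mathcal A|\le x^\gamma2^{(1-\gamma)(n-d_j)}\le\varphi\,\rho^{n-d_j},$$

and likewise for $\mathcal B$.

*Counting arrows.* A member of $\mathcal A_R$ or $\mathcal B_R$ is joined to at most $2^b$ members of the parent node. By (5) and (6), the number of arrows is at most

$$2^{b+2}(J+1)\Lambda^J2^{1/\delta}N^\gamma\rho^n.$$

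Choose $b=\lceil n^{1/3}L^{2/3}\rceil$ and $\delta=(nb)^{-1/2}$. The logarithm of the factor before $N^\gamma\rho^n$ is then $O(nL/b+\sqrt{nb})=O(n^{2/3}L^{1/3})$. ∎

**Remark.** The algorithm can also be *built* within the bound of Theorem 1, in expected time, when real arithmetic, logarithms and exponentials have unit cost. In Lemma 2 it is enough to try the multiples of $1/n$ for $t$. This replaces $\rho$ by $\rho+1/n$, since the derivative in $t$ is at most $x_0y_0$ in absolute value. The sampling in Lemma 3 succeeds with probability at least $\frac14$, and success can be checked. Expanding a node therefore takes $2^{O(b)}n^{O(1)}(|\mathcal A|+|\mathcal B|)$ expected operations.

### 3.2 An exact algorithm

Sampling is what makes the preceding algorithm approximate. A different decomposition is exact, and its saving has the same order.

**Theorem 2.** Fix $0<\sigma<1$ and let $N=\lfloor2^{\sigma n}\rfloor$. If $|\mathcal F|,|\mathcal G|\le N$, then $D(\mathcal F,\mathcal G)$ is computed by an M-algorithm with all weights equal to 1 and with $O(N^{2-\sigma/800})$ arrows.

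*Proof.* We partition the disjoint pairs into $M$ rectangles and $E$ *exceptional* pairs. One intermediate vertex for each part then gives an algorithm with at most $2NM+2E$ arrows.

Put $\lambda=\sigma/12$ and $\tau=2^{-\lambda^2n}$. A *state* is a triple $(\mathcal A,\mathcal B,U)$, with nonempty $\mathcal A\subseteq\mathcal F$ and $\mathcal B\subseteq\mathcal G$, such that $X\cap Y\subseteq U$ for all $X\in\mathcal A$, $Y\in\mathcal B$. The *trace* of a set is its intersection with $U$. We start from $(\mathcal F,\mathcal G,\Omega)$.

*First stage: making the traces small.* Let $\mathcal A^+,\mathcal B^+$ consist of the sets whose traces have more than $\lambda n$ elements, and let $\mathcal A^-,\mathcal B^-$ consist of the others. Set aside $(\mathcal A^-,\mathcal B^-,U)$ as a *light* state.

The product $\mathcal A^+\times\mathcal B$ is treated greedily. While some $X_0\in\mathcal A^+$ is disjoint from at least $\tau|\mathcal B|$ unused members of $\mathcal B$, put these members in a group $\mathcal B'$ and create the state $(\mathcal A^+,\mathcal B',U-X_0)$. At most $1/\tau$ states are created. At most $\tau|\mathcal A^+||\mathcal B|$ disjoint pairs remain, and they become exceptional. Treat $\mathcal A^-\times\mathcal B^+$ symmetrically, and repeat the procedure on the new states.

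Each step removes more than $\lambda n$ elements from $U$, so the depth is at most $1/\lambda$. The states at a given depth have disjoint products. This stage therefore produces $O(\tau N^2)$ exceptional pairs and at most $2(2/\tau)^{1/\lambda}=O(2^{\lambda n})$ light states.

*Second stage: shrinking the traces.* Put $s_j=(3/4)^j\lambda n$, and let $k$ be the least integer with $(3/4)^k\le\lambda$. Starting from a light state, we perform rounds $j=0,\dots,k-1$. At the beginning of round $j$, all traces have at most $s_j$ elements.

In each current state, draw $T_j=\lceil n2^{s_j}\rceil$ independent uniform subsets $S_1,S_2,\dots$ of $U$. Put $X$ in $\mathcal A_i$ if $S_i$ is the first of them to contain its trace. Replace the state by the states

$$\big(\mathcal A_i,\ \{Y\in\mathcal B:|Y\cap S_i|\le s_{j+1}\},\ S_i\big).$$

Complete the round by doing the same with the two families exchanged. Disjoint pairs which belong to no new state become exceptional.

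Consider a fixed disjoint pair during the first half of a round. The probability that no $S_i$ contains the trace of $X$ is at most $e^{-n}$. Given the index $i$, the set $Y\cap S_i$ is a uniform subset of the trace of $Y$, because $X$ and $Y$ are disjoint. By Hoeffding's inequality it has more than $s_{j+1}$ elements with probability at most $e^{-s_j/8}\le e^{-\lambda^2n/8}$. The second half is symmetric. Hence some choice of all the draws leaves only $O(N^2e^{-\lambda^2n/8})$ exceptional pairs.

*Last step.* All traces now have at most $\lambda^2n$ elements. In each state, group the sets $X$ by their trace $X_0$. Each group forms a rectangle with the sets $Y\in\mathcal B$ disjoint from $X_0$, and these rectangles partition the disjoint pairs of the state. There are at most $2^{H(\lambda^2)n}\le2^{2\lambda n}$ groups.

Since $\sum_js_j\le4\lambda n$, altogether

$$M=O\Big(2^{\lambda n}\cdot\prod_jT_j^2\cdot2^{2\lambda n}\Big)\le n^{O(1)}2^{11\lambda n}=n^{O(1)}N^{11/12}.$$

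Finally $(\lambda^2/8)\log e>\sigma^2/800$, so $E=O(N^{2-\sigma/800})$. ∎

## 4. Optimality of the fast transform

The next lemma is the argument of Mehlhorn and Pippenger, stated for our cost.

**Lemma 4.** Let $K\ge2$, and suppose that $D=D(\mathcal F,\mathcal G)$ contains no $K\times K$ rectangle. Every M-algorithm covering $D$ costs at least $(|D|-K|\mathcal G|)/(2K^2)$.

*Proof.* Split the sums into additions of two terms. For a vertex $v$, let $\mathrm{in}(v)$ be the set of inputs which reach it, and $\mathrm{out}(v)$ the set of outputs which it reaches. As no weight is negative, $\mathrm{in}(v)\times\mathrm{out}(v)\subseteq D$.

At most $K|\mathcal G|$ pairs $(X,Y)\in D$ have $|\mathrm{in}(Y)|<K$. For any other pair, follow a path from $X$ to $Y$ up to its first vertex $v$ with $|\mathrm{in}(v)|\ge K$. This vertex is an addition, and $|\mathrm{out}(v)|<K$. Moreover, $X$ reaches one of its two predecessors which is reached by fewer than $K$ inputs. So each addition accounts for at most $2K^2$ pairs. ∎

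**Theorem 3.** Fix $0<p<\theta<1-q<1$ and $\sigma$ such that

$$I(p,q)<\sigma<\min\{I(p,1-\theta),\,I(\theta,q)\}.$$

For large $n$ there are a family $\mathcal F$ of $\lfloor pn\rfloor$-sets and a family $\mathcal G$ of $\lfloor qn\rfloor$-sets, each with at most $N=\lfloor2^{\sigma n}\rfloor$ members, such that every M-algorithm covering $D(\mathcal F,\mathcal G)$ costs at least $2^{(2\sigma-I(p,q)-o(1))n}$.

*Proof.* Draw $N$ independent uniform $\lfloor pn\rfloor$-sets. By (1) and Stirling's formula, a fixed set of at most $\theta n$ elements contains a given draw with probability at most $2^{-(I(p,1-\theta)-o(1))n}\le1/N$. So it contains $n$ or more draws with probability at most $1/n!$.

As $2^n/n!<1$, there is an outcome in which every set of at most $\theta n$ elements contains fewer than $n$ draws. In particular, no set is drawn $n$ times. The distinct draws therefore form a family $\mathcal F$ with at least $N/n$ members. Construct $\mathcal G$ in the same way, with $q$ and $1-\theta$ in place of $p$ and $\theta$.

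Apply a random permutation of $\Omega$ to $\mathcal G$. This preserves its property, and makes each pair disjoint with probability $2^{-(I(p,q)+o(1))n}$. Hence some permutation gives

$$|D(\mathcal F,\mathcal G)|\ge2^{(2\sigma-I(p,q)-o(1))n}.$$

If $\mathcal A\times\mathcal B$ is a nonempty rectangle, the sets $\bigcup\mathcal A$ and $\bigcup\mathcal B$ are disjoint. So the first has at most $\theta n$ elements, or the second has at most $(1-\theta)n$. Consequently there is no $n\times n$ rectangle. Apply Lemma 4 with $K=n$; the term $nN$ is negligible because $I(p,q)<\sigma$. ∎

We can now state the main result.

**Theorem 4.** Fix $0<\sigma<1$, let $N=\lfloor2^{\sigma n}\rfloor$, and let $\varepsilon=\varepsilon(n)\in(0,1)$ satisfy $\log(1/\varepsilon)=o(n)$. Define $p$ by $s(p)=\sigma$, and put $\chi(\sigma)=2p/\sigma$. Then

$$C_\vee(n,N)=N^{\chi(\sigma)+o(1)},\qquad C_\varepsilon(n,N)=N^{\chi(\sigma)+o(1)},$$

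$$N^{\chi(\sigma)-o(1)}\le C(n,N)=O(N^{2-\sigma/800}).$$

*Proof.* Take $\gamma=2/s'(p)\in(0,2)$. Since $s$ is convex, the maximum in (3) is reached at $p$. Thus $\gamma\sigma+\log\rho=2p$, and Theorem 1 gives $C_\varepsilon\le2^{(2p+o(1))n}$.

Conversely, apply Theorem 3 with $\theta=\frac12$ and with both densities equal to a number $p'$ slightly larger than $p$. Its hypotheses hold because $I(p,p)<I(p,\frac12)=\sigma<s(p')$. As $p'$ tends to $p$, the exponent $2\sigma-I(p',p')$ tends to $2p$, by (2). Hence $C_\vee\ge2^{(2p-o(1))n}$.

The remaining assertions follow from $C_\vee\le C_\varepsilon\le C$ and Theorem 2. ∎

Since $s(p)=p+\frac12p^2\log e+O(p^3)$, we have $\chi(\sigma)=2-\sigma\log e+O(\sigma^2)$. So the exact cost is $N^{2-\Theta(\sigma)}$ for small $\sigma$.

The following table compares exponents of $N$ for covering algorithms. The middle column is the best of the bounds $N^2$, $n2^n$ and $N(2/\sqrt3)^n$.

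| $n/\log N$ | earlier exponent | optimal exponent $\chi$ |
|---|---|---|
| 1.5 | 1.311 | 1.262 |
| 2 | 1.415 | 1.412 |
| 3 | 1.623 | 1.582 |
| 4 | 1.830 | 1.676 |
| 5 | 2 | 1.735 |
| 10 | 2 | 1.862 |
| 20 | 2 | 1.929 |

The bound $N(2/\sqrt3)^n$ corresponds to $\gamma=1$ in Theorem 1, and is optimal only for $p=\frac13$. By the remark in Section 3.1, and in the cost model stated there, the last column is also achieved in expected time for the orthogonal vectors problem.

## 5. Application

### 5.1 The degree of conflict

For mass distributions $m_1$ on $\mathcal F$ and $m_2$ on $\mathcal G$, Dempster's rule without normalization is

$$(m_1\otimes m_2)(Z)=\sum_{X\cap Y=Z}m_1(X)\,m_2(Y).$$

Its value at $Z=\emptyset$ is the *degree of conflict*. A *subtraction-free program* is a straight-line program using additions, multiplications and nonnegative constants. We require it to work for all nonnegative masses on the given families, whatever their totals.

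**Theorem 5.** Let $\sigma,N,\varepsilon$ be as in Theorem 4. In the worst case over families of at most $N$ sets, the shortest subtraction-free program giving the degree of conflict with relative error $\varepsilon$ has length $N^{\chi(\sigma)+o(1)}$. The exact value is always given by a program of length $O(N^{2-\sigma/800})$.

*Proof.* For the upper bounds, transform $m_1$ by Theorem 1 or Theorem 2, and take the scalar product with $m_2$.

For the lower bound, consider a program of length $T$. Its output is a polynomial $\Phi$ with nonnegative coefficients, within a constant factor of the degree of conflict. Multiplying $m_1$ by a scalar which tends to $0$ or to $\infty$ shows that every monomial has degree one in $m_1$. The same holds for $m_2$. Thus $\Phi=\sum c_{XY}m_1(X)m_2(Y)$, and unit masses show that $c_{XY}>0$ exactly on the disjoint pairs.

All partial derivatives of a program of length $T$ can be computed with $O(T)$ operations [Baur, Strassen 83]. For a subtraction-free program that construction introduces no subtraction. So we obtain all the linear forms $\partial\Phi/\partial m_2(Y)=\sum_Xc_{XY}m_1(X)$.

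Set $m_2=0$ in the new program, and keep only the linear part of each intermediate polynomial. A product becomes a sum of two linear parts, weighted by nonnegative constant terms. The result is an M-algorithm of cost $O(T)$ covering $D(\mathcal F,\mathcal G)$, and Theorem 4 applies. ∎

### 5.2 Combinations with few focal sets

One might hope that Dempster's rule is cheap whenever its result is itself almost null. Without subtraction this is false.

**Theorem 6.** For every $0<\nu<1$ there is a $\sigma>0$ with the following property. For large $n$ and $N=\lfloor2^{\sigma n}\rfloor$, there are families $\mathcal F,\mathcal G$ of at most N sets, with at most $N^{1+\nu}$ distinct intersections $X\cap Y$, on which every subtraction-free program for $m_1\otimes m_2$ has length at least $N^{2-\nu}$. This remains true when a relative error $\varepsilon<1$ is allowed.

*Proof.* Put

$$\theta=1-2^{-4/\nu},\qquad q=\nu\sigma/2,\qquad p=\frac{2\sigma}{\log(1/\theta)}.$$

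For small $\sigma$ we have $p<\theta<1-q$. Integrating the derivative in (1) gives

$$I(p,1-\theta)\ge p\log\frac1\theta=2\sigma,\qquad I(\theta,q)\ge q\log\frac1{1-\theta}=2\sigma.$$

With $\nu$ fixed, $I(p,q)=O(\sigma^2)$. Choose $\sigma$ so small that $I(p,q)\le\nu\sigma/2$, and take the families of Theorem 3.

Every intersection is a subset of a member of $\mathcal G$, so there are at most $N2^{qn}\le N^{1+\nu}$ of them. A program for $m_1\otimes m_2$ gives in particular the degree of conflict. By the proof of Theorem 5, its length is at least $N^{2-\nu/2-o(1)}$. ∎

The empty set plays no special part here. If one new element is added to all the focal sets, the same difficulty lies in the mass of a singleton.

## Conclusions

For almost null distributions, the worst-case cost of a subtraction-free Möbius transform is governed by the curve $\chi$. The curve tends to 1 in the dense case treated by Kennes and Smets, and to 2 as the distributions become sparser. It gives the optimal exponent for maxima, and for sums with relative error as small as $2^{-o(n)}$. These results are asymptotic, and the lower-order factor in Theorem 1 is large.

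We have not determined the exponent for exact sums. It lies between $\chi(\sigma)$ and $2-\sigma/800$, and we do not know whether it equals $\chi(\sigma)$. Our lower bounds do not apply to algorithms which subtract.
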